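# Minimax Regret and a Sharp Sample-Size Threshold for Sparse Multilabel Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

In sparse multi-label classification (MLC), at most $s$ of the $m$ labels have conditional probability above a level $t\le 1/2$ at any instance. The known non-parametric bounds on the Hamming regret leave a logarithmic gap, and they apply only when the sample size $n$ is superlinear in $\log m$. We determine the minimax regret, in the usual range of smoothness and margin exponents, up to factors independent of $n,m,s$ and $t$. It has a sharp threshold at an explicit sample size $n^*$ proportional to $\log(m/s)$. For $n\ge n^*$ the regret is $s/m$ times the binary rate, with no logarithm. For $n<n^*$ a logarithmic penalty is unavoidable, and we find the exact exponent with which it vanishes as $n$ approaches $n^*$. The optimal classifier combines a $k$-nearest neighbor vote with a likelihood-ratio screen. The vote alone is suboptimal for every $k$.

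## 1 Introduction

A multi-label classifier assigns a subset of $m$ labels to each instance. In tagging and recommendation, $m$ is huge and few labels are plausible for a given instance. The learner must find these labels and then decide on each of them. The second task is binary classification. This paper determines what the first one costs.

The closest work is that of Busa-Fekete, Choi, Dembczyński, Gentile, Reeve and Szörényi [3], whose model we adopt. Let $\lambda$ be the smoothness exponent and $\alpha$ the margin exponent, and put $\theta=\lambda(1+\alpha)/(2\lambda+1)$. Their main result [3, Theorem 5.2] states that, for $t<1/2$ and with probability $1-\delta$, the $k$-nearest neighbor ($k$-NN) classifier has Hamming regret
$$O\Big(\frac sm\Big(\frac{\log(4s/\delta)}{n}\Big)^{\theta}\Big)+\delta\qquad\text{when}\qquad n=\Omega\Big(\Big(\frac{\log(2m/\delta)}{(1-2t)^2}\Big)^{1+\frac1{2\lambda}}\Big).\tag{1}$$
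They give a lower bound of order $(s/m)n^{-\theta}$ and ask whether the logarithm can be removed. We know of no later improvement of (1). For binary problems the rate $n^{-\theta}$ goes back to [2, 6], and further results in metric spaces appear in [9, 8]. Chzhen [7] bounds the regret of multi-label plug-in rules with constrained outputs, and leaves the optimal dependence on the number of labels open.

Several ingredients of our analysis come from earlier work. Integrating pointwise exponential bounds against the margin condition is the technique of [2, 6], and it removes $\log s$ for the $s$ leading labels. Sharp thresholds governed by $\log(m/s)$ are known for variable selection in sequence models [4, 1] and additive models [5], and [4] also uses a likelihood-ratio selector. In those problems there is a single support, whereas here it varies with the instance. Our screen is matched to a least favorable Hölder profile, as in exact sup-norm estimation and testing [11, 12]. Comparing points through shared neighbors is an idea from clustering [10]. The testing step in our lower bound is Wolfowitz's strong converse argument [13].

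**Main results.** For $\alpha\lambda\le1$ and smoothness constant $C_\lambda\ge8$, the minimax expected regret, in the worst case over feature spaces, is of order
$$\frac sm\left[n^{-\theta}+\min\Big\{1,\frac{\log(m/s)}{n\log(1/t)}\Big\}^{\theta}\Big(1-\frac n{n^*}\Big)_+^{1+\max\{\alpha,\frac1{1+\lambda}\}}\right],\tag{2}$$
where
$$n^*=\frac{\log(m/s)}{\int_0^1\mathrm{kl}\big(\max\{t,\tfrac12-C_\lambda z^\lambda\},\,t\big)\,dz}.$$
This holds uniformly over $n\ge1$, $1\le s\le m$ and $t\in(0,1/2]$.

The upper bound needs no restriction on $\alpha$ or $C_\lambda$, and it has a high probability version. For all $n\ge n^*$, which includes the whole range of [3, Theorem 5.2], that version reads $O\big(\frac sm(\log(e/\delta)/n)^\theta\big)$. Thus both $\log s$ and the additive $\delta$ disappear from (1), and the sample-size condition is replaced by one that is optimal including its constant.

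Finally, we show that plain $k$-NN does need a sample of order $\log(m/s)^{1+1/(2\lambda)}$, so no analysis of that classifier could give (2).

## 2 Preliminaries and notation

Let $(\mathcal X,\rho)$ be a separable metric space with open balls $B_r(x)$. A pair $(X,Y)\in\mathcal X\times\{0,1\}^m$ has law $P$, feature marginal $\mu$, and regression function $\eta_j(x)=\mathbf P(Y_j=1\mid X=x)$. Labels may be arbitrarily dependent given $X$. The learner sees $n$ independent copies $(X^i,Y^i)$, and $\mu_n$ is the empirical measure of the $X^i$.

Write $g_j(x)=|\eta_j(x)-1/2|$. Under the Hamming loss $\frac1m\sum_j\mathbb I\{\hat y_j\ne y_j\}$, the Bayes classifier is $\phi_j^*=\mathbb I\{\eta_j\ge1/2\}$. The regret (excess risk) of a classifier $\phi$ is
$$\mathrm{Reg}(\phi)=\frac2m\int\sum_{j\in[m]}g_j(x)\,\mathbb I\{\phi_j(x)\ne\phi^*_j(x)\}\,d\mu(x).\tag{3}$$

We write $\mathrm{kl}(p,t)$ for the Kullback–Leibler divergence between Bernoulli laws. We set $\mathrm{kl}_+(p,t)=\mathrm{kl}(p,t)$ if $p>t$, and $\mathrm{kl}_+(p,t)=0$ otherwise. Positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on the parameters $\lambda,C_\lambda,\alpha,C_\alpha$ below. They may change from line to line.

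## 3 Sparsity and margin condition

All our assumptions are those of [3].

**Assumption 3.1** (Sparsity assumption). For every $x$, at most $s$ coordinates of $\eta(x)$ exceed $t$. Here $1\le s\le m$ and $t\in(0,1/2]$.

We call $j$ a *head* label at $x$ if $\eta_j(x)>t$, and a *tail* label otherwise. A distribution that satisfies the assumption with $t=0$ does so with every $t>0$. We abbreviate
$$\mathfrak s=s/m,\qquad L=\log(m/s),\qquad \gamma=1/2-t,\qquad\tau=\log(1/t).$$

Let $g_*(x)$ be the smallest nonzero $g_j(x)$, with $\min\emptyset=\infty$.

**Assumption 3.2** (Margin assumption). For some $\alpha\ge0$ and $C_\alpha\ge1$, we have $\mu(g_*\le r)\le C_\alpha(2r)^\alpha$ for all $r>0$.

The condition is automatic for $r\ge1/2$.

## 4 Non-parametric setting

### 4.1 The critical sample size

Fix $\lambda\in(0,1]$ and $C_\lambda>0$, and let $d(x,z)=C_\lambda\,\mu(B_{\rho(x,z)}(x))^\lambda$. The next condition originates in [6].

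**Assumption 4.1** (Smoothness assumption). For all $x,z\in\mathcal X$, $\|\eta(x)-\eta(z)\|_\infty\le d(x,z)$.

Let $\mathcal P(\mathcal X)$ be the class of distributions satisfying Assumptions 3.1, 3.2 and 4.1.

A label with $\eta_j(x)=a$ has conditional probability at least $a-C_\lambda z^\lambda$ on a ball of mass $z$ around $x$. The information per observation that separates this profile from the constant $t$ is
$$J_t(a)=\int_0^1\mathrm{kl}_+(a-C_\lambda z^\lambda,t)\,dz.$$
Define $n^*=L/J_t(1/2)$, with $n^*=0$ if $s=m$, and $n^*=\infty$ if $s<m$ and $t=1/2$. Put $\omega=\max\{\alpha,1/(1+\lambda)\}$. Set $\Pi_n=0$ for $n\ge n^*$, and
$$\Pi_n=\min\Big\{1,\frac L{n\tau}\Big\}^\theta\Big(1-\frac n{n^*}\Big)^{1+\omega}\qquad\text{for }n<n^*.$$

### 4.2 The screened $k$-NN classifier

The classifier $\hat\phi$ has a confidence parameter $\zeta\ge1$. Let $v$ be the smallest $u\in[0,1/8]$ with $nJ_t(1/2+u)\ge L$, and let $v=1/8$ if there is none. With the convention $0/0=0$, set
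$$\varepsilon=\max\Big\{\Big(\frac\zeta n\Big)^{\frac\lambda{2\lambda+1}},\frac{v^2}{\gamma+v}\Big\},\qquad k=\lceil n\varepsilon^{1/\lambda}\rceil,\qquad a=\frac12+v+\varepsilon,\qquad\Delta=a-t.$$
If $v=1/8$ or $\varepsilon>1/8$, then $\hat\phi$ predicts no label. Otherwise it treats an instance $x$ in three steps.

1. **Order.** Let $\hat d$ be $d$ with $\mu$ replaced by $\mu_n$. Sort the sample as $(X^{(i)},Y^{(i)})_{i\in[n]}$, breaking ties by index, by increasing value of
$$D(x,X^i)=\min_{l\in[n]}\big\{\hat d(x,X^l)+\hat d(X^i,X^l)\big\}.$$

2. **Screen.** For $i\in[n]$ let $b_i=C_\lambda((i-1)/n)^\lambda$ and $p_i=a-b_i$. Let $K$ be the number of $i$ with $p_i>t$. Compute
$$T_j=\sum_{i\le K}w_i\big(Y_j^{(i)}-p_i\big),\qquad w_i=w(p_i),\qquad w(p)=\log\frac{p(1-t)}{t(1-p)}.$$

3. **Vote.** Set $\hat\phi_j(x)=1$ if and only if $T_j\ge0$ and $\frac1k\sum_{i\le k}Y_j^{(i)}\ge\frac12$.

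### 4.3 Regret upper bound for Hamming loss

**Theorem 4.2.** *Let Assumptions 3.1, 3.2 and 4.1 hold. For $n\ge1$ and $\zeta\ge1$, put $\Psi=(\zeta/n)^\theta+\Pi_n$. Then*
$$\mathbf E\,\mathrm{Reg}(\hat\phi)\le C\mathfrak s\Psi\qquad\text{and}\qquad\mathbf P\big(\mathrm{Reg}(\hat\phi)>C\mathfrak s\Psi\big)\le e^{-c\zeta}.$$
*In particular, let $n\ge n^*$. The choice $\zeta=1$ gives $\mathbf E\,\mathrm{Reg}(\hat\phi)\lesssim\mathfrak sn^{-\theta}$. The choice $\zeta=1+c^{-1}\log(1/\delta)$ gives, with probability at least $1-\delta$,*
$$\mathrm{Reg}(\hat\phi)\lesssim\frac sm\Big(\frac{\log(e/\delta)}n\Big)^{\theta}.$$

The proofs of all theorems are in the appendices.

*Remark* 4.3. (On the range of the earlier bound) Theorem 5.2 of [3] needs a number of neighbors $k'\le n$ with $4\gamma^{-2}\log(2m/\delta)\le k'\le(\gamma/4C_\lambda)^{1/\lambda}n/2$. Pinsker's inequality gives $J_t(1/2)\ge\gamma^2\min\{1,(\gamma/4C_\lambda)^{1/\lambda}\}$. Hence $nJ_t(1/2)\ge\gamma^2k'\ge L$, so $n\ge n^*$ whenever that theorem applies.

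*Remark* 4.4. (On the size of $n^*$) By Lemma A.1, $n^*\asymp L/(\tau\gamma^{2+1/\lambda})$ for $t<1/2$. If $t\le\min\{1/4,\mathfrak s^{\,b}\}$ for some $b>0$, then $n^*\lesssim1/b$, however large $m$ is. At the other extreme, as $\gamma\to0$,
$$n^*\sim\frac{(\lambda+1)(2\lambda+1)}{4\lambda^2}\cdot\frac{C_\lambda^{1/\lambda}\log(m/s)}{\gamma^{2+1/\lambda}}.$$

*Remark* 4.5. (On simplifications) The guarantee for $n\ge n^*$ does not require knowing $t$. Assumption 3.1 weakens as $t$ grows, so one may run the classifier with the largest $\bar t\le1/2$ such that $nJ_{\bar t}(1/2)\ge L$. Also, shared neighbors are needed only in Lemma B.3. Sorting by $\rho$ suffices if $n\ge n^*$ or $\alpha\ge1/(1+\lambda)$.

### 4.4 Regret lower bounds

The lower bounds hold on one fixed separable metric space $\mathcal X_0$, built in Appendix C.

**Theorem 4.6.** *Let $\alpha\lambda\le1$ and $C_\lambda\ge8$. For all $n,m,s,t$ and every learner $\hat f_n$,*
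$$\sup_{P\in\mathcal P(\mathcal X_0)}\mathbf E\,\mathrm{Reg}(\hat f_n)\ge c\,\mathfrak s\,\big(n^{-\theta}+\Pi_n\big).$$

Theorems 4.2 and 4.6 together give (2). If $n\le(1-\xi)n^*$ with $\xi\in(0,1)$, the minimax regret exceeds $\mathfrak sn^{-\theta}$ by a factor of at least $c\,\xi^{1+\omega}\min\{n,L/\tau\}^\theta$. This factor is unbounded, so $n^*$ cannot be replaced by any smaller multiple of itself. For $t=1/2$, the minimax regret is of order $\mathfrak s\min\{1,\log(em/s)/n\}^\theta$.

**Theorem 4.7.** *Under the conditions of Theorem 4.6, let $\phi^{n,k}$ predict each label that is present in at least half of the $k$ nearest neighbors. There is $c_t>0$, depending also on $t$, such that for all $n,m,s$ and $k\in[n]$,*
$$\sup_{P\in\mathcal P(\mathcal X_0)}\mathbf E\,\mathrm{Reg}(\phi^{n,k})\ge c_t\,\mathfrak s\min\{1,L/n\}^{\lambda(1+\alpha)}.$$

For fixed $t<1/2$ and growing $n$, plain $k$-NN therefore needs $n$ of order $L^{1+1/(2\lambda)}$ to reach the rate $\mathfrak sn^{-\theta}$. At $n=\lceil n^*\rceil$, where $\hat\phi$ already has this rate, plain $k$-NN is no better in order than predicting no label.

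*Remark* 4.8. (On the condition $\alpha\lambda\le1$) The binary lower bound of [2] has the same restriction, and the model degenerates without it. If $g=g_j(x)>0$, Lemma A.3 and Assumption 3.2 give $\min\{1,(g/2C_\lambda)^{1/\lambda}\}\le C_\alpha(3g)^\alpha$. When $\alpha\lambda>1$, this keeps all nonzero margins above a positive constant.

## 5 Conclusions

Finding the plausible labels costs only a constant factor once $n\ge n^*$, and below $n^*$ it adds regret of order $\mathfrak s\Pi_n$. For Hamming loss, this settles the question of [3] about logarithms in the number of labels. Our lower bounds concern expected regret, and we do not claim that the dependence on $\delta$ is optimal. The classifier uses $\lambda$ and $C_\lambda$, and we do not know whether the exact threshold can be reached without them. We have not treated Precision@$\kappa$.

# Supplementary material

## A Technical lemmas

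**Lemma A.1.** *Take any $a\in[1/2,3/4]$ with $\Delta=a-t>0$.*

*(i) For $p\in[t,a]$, we have $\tau(p-t)\le w(p)\le24\tau\Delta$.*

*(ii) For $r\in[0,\Delta]$, we have $J_t(a)-J_t(a-r)\asymp\tau r\Delta^{1+1/\lambda}$. In particular, $J_t(a)\asymp\tau\Delta^{2+1/\lambda}$.*

*Proof.* (i) Since $w(t)=0$ and $w'(p)=1/(p(1-p))$, we have $\log(p/t)\le w(p)\le4\log(p/t)$. Concavity on $[t,1]$ gives $\log(p/t)\ge\tau(p-t)$. Also $\log(a/t)\le\min\{\Delta/t,\tau\}$. If $t\ge1/4$, use the first term and $\tau\ge\log2$. If $t<1/4$, use the second term and $\Delta>1/4$.

(ii) Extend $w$ by zero below $t$. It is then the derivative of $\mathrm{kl}_+(\cdot,t)$, so
$$J_t(a)-J_t(a-r)=\int_{a-r}^a\int_0^1w(p-C_\lambda z^\lambda)\,dz\,dp.$$
The integrand is at most $24\tau\Delta$ and vanishes when $C_\lambda z^\lambda\ge\Delta$. It is at least $\tau\Delta/4$ when $p\ge a-r/2$ and $C_\lambda z^\lambda\le\Delta/4$. ∎

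**Lemma A.2.** *We have $v=0$ if and only if $n\ge n^*$. If $v>0$ and $\Delta_0=\gamma+v$, then $nJ_t(1/2+v)\le L$ and*
$$\Pi_n\asymp\Delta_0^{1+\alpha}(v/\Delta_0)^{1+\omega}.$$

*Proof.* The first two claims follow from the definition of $v$ and the continuity of $J_t$.

If $0<v<1/8$, then $nJ_t(1/2+v)=L$. Lemma A.1 gives $L/(n\tau)\asymp\Delta_0^{2+1/\lambda}\le1$ and
$$1-\frac n{n^*}=\frac{J_t(1/2+v)-J_t(1/2)}{J_t(1/2+v)}\asymp\frac v{\Delta_0}.$$
The claim follows because $(2+1/\lambda)\theta=1+\alpha$.

If $v=1/8$, then $L\ge nJ_t(5/8)\gtrsim n\tau$ and $1-n/n^*\ge1-J_t(1/2)/J_t(5/8)\gtrsim1$. Both sides of the claim are then of order one. ∎

**Lemma A.3.** *For all $x$ and $r>0$, $\mu\{z:d(x,z)\le r\}\ge\min\{1,(r/C_\lambda)^{1/\lambda}\}$.*

*Proof.* Let $F$ be the distribution function of $R=\rho(x,X)$. Represent $R$ as $F^{-1}(U)$ with $U$ uniform on $[0,1]$. Then $\mu(B_R(x))=F(R-)\le U$. ∎

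Let $G_x$ be the event that $|\hat d(y,X^l)-d(y,X^l)|\le\varepsilon/2$ for all $y\in\{x,X^1,\dots,X^n\}$ and $l\in[n]$.

**Lemma A.4.** *If $\varepsilon\le1/8$, then $\mathbf P(G_x^c)\lesssim\varepsilon^{2+\alpha}e^{-c\zeta}$.*

*Proof.* Condition on $y$ and $X^l$, and let $B=B_{\rho(y,X^l)}(y)$. Replacing the at most two conditioned sample points by fresh copies shows that $n\mu_n(B)$ is within $2$ of a $\mathrm{Bin}(n,\mu(B))$ variable. The Chernoff bound and the inequality $\mathrm{kl}(p,p')\ge(\sqrt p-\sqrt{p'})^2$ give
$$\mathbf P\Big(\big|\sqrt{\mu_n(B)}-\sqrt{\mu(B)}\big|>r\Big)\le2e^{-n(r-\sqrt{2/n})_+^2}\le2e^{2-nr^2/2}.$$
For $z,z'\in[0,1]$ we have $|z^{2\lambda}-z'^{2\lambda}|\le2|z-z'|^{2\lambda/(1+\lambda)}$. Taking $r^2=(\varepsilon/4C_\lambda)^{1+1/\lambda}$ and a union bound, we obtain
$$\mathbf P(G_x^c)\lesssim n^2\exp(-cn\varepsilon^{1+1/\lambda}).$$
The lemma follows because $n\varepsilon^{1+1/\lambda}\ge\max\{\zeta,n^{\lambda/(2\lambda+1)}\}$ and $\varepsilon\ge1/n$. ∎

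## B Proof of Theorem 4.2

The proof has four steps.

- Lemma B.1 gives deviation bounds for the vote and the screen.
- Lemma B.2 shows that, outside a small exceptional set, a tail label passes the screen with probability at most $s/m$. It uses sparsity at the neighbors of $x$, which is what yields the exact threshold.
- Lemma B.3 treats labels between $1/2$ and $1/2+4v$. Such a label either stays above $1/2$ on enough nearby mass to pass the screen, or occupies too little mass to matter.
- The margin condition then integrates the pointwise bounds.

If $v=1/8$ or $\varepsilon>1/8$, then $\mathrm{Reg}(\hat\phi)\le\mathfrak s$ by sparsity. In this case $\Psi\gtrsim1$, by Lemma A.2 or because $v^2/(\gamma+v)\le1/8$. So assume from now on that $v<1/8$ and $\varepsilon\le1/8$. Then $a\le3/4$ and $nJ_t(1/2+v)\ge L$.

If $v>\gamma$, then $\varepsilon>v/2$. Therefore
$$n\varepsilon^{2+1/\lambda}\ge\zeta,\qquad\varepsilon\le\Delta=\gamma+v+\varepsilon\le2\gamma+3\varepsilon,\qquad\varepsilon^{1+\alpha}\lesssim\Psi,\tag{4}$$
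where the last bound uses Lemma A.2 and $2(1+\alpha)\ge1+\omega$.

Let $K'=\#\{i\in[n]:b_i\le\Delta/2\}$ and $S=\sum_{i\le K}w_i$. By (4) and Lemma A.1,
$$K\asymp K'\asymp n\Delta^{1/\lambda}\ge\zeta/\varepsilon^2,\qquad w_i\le24\tau\Delta,\qquad w_i\ge\tau\Delta/2\ \ (i\le K'),\qquad S\asymp\tau\Delta K.\tag{5}$$

Fix $x$, and write $g_j=g_j(x)$, $D_i=D(x,X^{(i)})$ and $\eta_{ij}=\eta_j(X^{(i)})$. Each of the $i$ sample points nearest to $x$ in $\rho$ satisfies $D\le\hat d\le b_i$. Using Assumption 4.1 at the minimizing $X^l$, we get
$$D_i\le b_i,\qquad\text{and on }G_x,\qquad|\eta_{ij}-\eta_j(x)|\le D_i+\varepsilon.\tag{6}$$

Let $\mathbf P'$ and $\mathbf E'$ denote conditioning on $X^1,\dots,X^n$. Under $\mathbf P'$, for each $j$, the $Y_j^{(i)}$ are independent Bernoulli variables with means $\eta_{ij}$. Put $A=2C_\lambda+8$.

**Lemma B.1.** *The following hold on $G_x$.*

*(i) If $g_j\ge A\varepsilon$, the vote on label $j$ disagrees with $\phi_j^*(x)$ with $\mathbf P'$-probability at most $e^{-c\zeta g_j/\varepsilon}$.*

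*(ii) If $\mathbf E'T_j\ge uS$ for some $u\ge\varepsilon$, then $\mathbf P'(T_j<0)\le e^{-c\zeta u/\varepsilon}$.*

*Proof.* (i) For $i\le k$ we have $b_i\le C_\lambda\varepsilon$. By (6), the bias of the vote is at most $(C_\lambda+1)\varepsilon\le g_j/2$. Hoeffding's inequality gives the bound $e^{-kg_j^2/2}$, and $k\ge\zeta/\varepsilon^2$.

(ii) Hoeffding's inequality gives the bound $\exp(-2u^2S^2/\sum_iw_i^2)$. By (5), $S^2/\sum_iw_i^2\gtrsim K\gtrsim\zeta/\varepsilon^2$. ∎

**Lemma B.2.** *There is a set $\mathcal E$ of tail labels at $x$, determined by $x,X^1,\dots,X^n$, with the following properties.*

*(i) Always, $|\mathcal E|\lesssim s/\varepsilon$, and $\mathbf P'(T_j\ge0)\le\mathfrak s$ for every tail label $j\notin\mathcal E$.*

*(ii) On $G_x$, $|\mathcal E|\lesssim s\Delta/\varepsilon$, and $\mathbf P'(T_j\ge0)\le\mathfrak s\,e^{-c\zeta(1+g_j/\varepsilon)}$ for every tail label $j\notin\mathcal E$.*

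*Proof.* Let $\sigma=n(J_t(a)-J_t(a-\varepsilon))$. Lemma A.1 and (5) give $\sigma\asymp\tau\varepsilon\Delta K\gtrsim\zeta\Delta/\varepsilon$. The integrand of $J_t(a)$ is nonincreasing, so its left Riemann sum satisfies
$$\sum_{i\le K}\mathrm{kl}(p_i,t)\ge nJ_t(a)\ge L+\sigma.$$
Since $e^{-w_ip_i}(1-t+te^{w_i})=e^{-\mathrm{kl}(p_i,t)}$, we obtain
$$\mathbf P'(T_j\ge0)\le\mathbf E'e^{T_j}\le\mathfrak s\exp\Big(-\sigma+\sum_{i\le K}\psi_{ij}\Big),\qquad\psi_{ij}=\log\frac{1-\eta_{ij}+\eta_{ij}e^{w_i}}{1-t+te^{w_i}}.\tag{7}$$
We use two bounds on $\psi_{ij}$, the second of which follows from $\log(1+y)\le y$:
$$\psi_{ij}\le w_i\,\mathbb I\{\eta_{ij}>t\},\qquad\psi_{ij}\le\frac{(\eta_{ij}-t)(p_i-t)}{t(1-t)}.\tag{8}$$

Let $\mathcal E$ consist of the tail labels with $\sum_{i\le K}\psi_{ij}>\sigma/2$. By sparsity at $X^{(1)},\dots,X^{(K)}$, at most $sK$ of the $\psi_{ij}$ are positive. Each is at most $24\tau\Delta$, so $|\mathcal E|\lesssim sK\tau\Delta/\sigma\lesssim s/\varepsilon$. For the other tail labels, (7) is at most $\mathfrak se^{-\sigma/2}$. This proves (i).

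Now assume $G_x$, and let $j$ be a tail label. By (6), $\eta_{ij}-t\le2\Delta$ for $i\le K$. Hence $\psi_{ij}\lesssim\tau\Delta^2$: use the second bound in (8) if $t\ge1/4$, and the first, with $\Delta>1/4$, if $t<1/4$. The same count now gives $|\mathcal E|\lesssim s\Delta/\varepsilon$.

If $j\notin\mathcal E$ and $g_j<4\Delta$, the claim follows from $\sigma\gtrsim\zeta\Delta/\varepsilon\ge\zeta(1+g_j/\varepsilon)/5$.

If $g_j\ge4\Delta$, then $\eta_{ij}-t\le\gamma-g_j+\Delta+\varepsilon\le-g_j/2$ for $i\le K$. By (8) and (5),
$$\sum_{i\le K}\psi_{ij}\le-g_j\Delta K'\le-c\zeta g_j/\varepsilon,$$
and (7) gives the claim. ∎

**Lemma B.3.** *There is a constant $c_0\in(0,1/4]$ such that, if $2\varepsilon\le v\le c_0\Delta$, there are non-random sets $I_j\subseteq\mathcal X$ with the following properties.*

*(i) $\sum_j\mu(I_j)\lesssim s\Delta^\alpha(v/\Delta)^{1/(1+\lambda)}$.*

*(ii) If $\eta_j(x)\ge1/2$ and $x\notin I_j$, then $\mathbf P(\{T_j<0\}\cap G_x)\lesssim e^{-c\zeta v/\varepsilon}$.*

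*Proof.* The hypothesis gives $\varepsilon\le\Delta/8$ and $\gamma>\Delta/2$. Let
$$\mathcal N(y)=\{z:d(y,z)\le\Delta/16\},\qquad H_j=\{y:\eta_j(y)\ge1/2\}.$$
By Lemma A.3, $\mu(\mathcal N(y))\ge\pi:=\min\{1,(\Delta/16C_\lambda)^{1/\lambda}\}\asymp\Delta^{1/\lambda}$. Put
$$q=Q\Delta^{1/\lambda}(v/\Delta)^{1/(1+\lambda)},$$
where the constant $Q\ge1$ is fixed at the end. Given $Q$, choose $c_0$ small enough that $q\le\pi/3$. By (4),
$$nq\ge n\Delta^{1/\lambda-1}v\ge n\varepsilon^{1/\lambda-1}v\ge64\zeta v/\varepsilon\ge128.\tag{9}$$

Call $z$ *$j$-popular* if $\mu\{y\in H_j:z\in\mathcal N(y)\}\ge q$. Let $Z_j$ be the set of $z$ that are not $j$-popular and satisfy $1/2-\Delta/16\le\eta_j(z)<1/2$. Define
$$I_j=\{y\in H_j:\mu(\mathcal N(y)\cap Z_j)\ge\pi/3\}.$$

(i) By Fubini's theorem,
$$\frac\pi3\,\mu(I_j)\le\int_{Z_j}\mu\{y\in H_j:z\in\mathcal N(y)\}\,d\mu(z)\le q\,\mu(Z_j).$$
At a point of $Z_j$, label $j$ is a head label and $g_*\le\Delta/16$. Thus $\sum_j\mu(Z_j)\le s\,\mu(g_*\le\Delta/16)\lesssim s\Delta^\alpha$, which proves (i).

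(ii) Let $x\in H_j\setminus I_j$. Call $X^i$ *linked* if $X^i\in H_j$ and some sample point lies in $\mathcal N(x)\cap\mathcal N(X^i)$. We first show that at least $nq/4$ sample points are linked, except with probability $2e^{-nq/16}$.

By smoothness, each point of $\mathcal N(x)\setminus Z_j$ is in $H_j$ or is $j$-popular. So one of two cases occurs.

- *The set $\mathcal N(x)\cap H_j$ has mass at least $\pi/3\ge q$.* Every sample point in it is linked through itself, and the multiplicative Chernoff bound applies.
- *The $j$-popular points of $\mathcal N(x)$ have mass at least $q$.* Except with probability $e^{-nq/3}$, one of them occurs among the first $\lfloor n/2\rfloor$ observations. Given this, each remaining observation is linked through the first such point independently, with probability at least $q$. The Chernoff bound applies again.

Suppose now that $G_x$ holds and that at least $nq/4$ points are linked. Each linked point has $D\le\Delta/8+\varepsilon\le\Delta/4$. Set $r_i=\eta_{ij}-1/2+b_i+\varepsilon$. By (6), $r_i\ge b_i-D_i\ge0$. We claim that
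$$\sum_{i\le K'}r_i\ge c\,nq^{1+\lambda},\qquad\text{with $c$ independent of $Q$.}\tag{10}$$

If all linked points have rank at most $K'$, then $r_i\ge b_i$ at their ranks. The sum is then at least $\sum_{i\le\lceil nq/4\rceil}b_i\gtrsim nq^{1+\lambda}$.

Otherwise $K'<n$, and $D_i\le\Delta/4$ for all $i\le K'$. Since $b_{K'+1}>\Delta/2$, every $i\le K'$ with $i-1\ge3K'/4$ has $b_i\ge3\Delta/8$, and hence $r_i\ge\Delta/8$. There are at least $K'/8$ such indices, because $K'\ge n\pi\ge384$. The sum is therefore at least $K'\Delta/64\gtrsim n\pi^{1+\lambda}\ge nq^{1+\lambda}$. This proves (10).

Finally, $\eta_{ij}-p_i=r_i-v-2\varepsilon\ge r_i-2v$, and $nq^{1+\lambda}=Q^{1+\lambda}n\Delta^{1/\lambda}v$. By (5) and (10),
$$\mathbf E'T_j\ge\frac{\tau\Delta}2\sum_{i\le K'}r_i-2vS\ge(cQ^{1+\lambda}-2)\,vS.$$
Fix $Q$ so that the right side is at least $vS$. Lemma B.1(ii) and (9) complete the proof. ∎

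*Proof of Theorem 4.2.* In view of (3), say that an error on label $j$ at $x$ costs $g_j$. On $G_x$ we *concede* the following labels, that is, we count them as errors:

(a) head labels and labels of $\mathcal E$ that have $g_j<A\varepsilon$;

(b) labels with $\eta_j(x)>1/2$ and $A\varepsilon\le g_j<2v+4\varepsilon$, provided that $v>c_0\Delta$ or $x\in I_j$.

The inequalities $A\varepsilon\le g_j<2v+4\varepsilon$ force $v>2\varepsilon$, $g_j<4v$ and $\Delta\asymp\gamma+v$.

*Conceded labels.* A tail label has $g_j\ge\gamma$. If one occurs in (a), then $\Delta\lesssim\varepsilon$ by (4), so $|\mathcal E|\lesssim s$. Hence (a) costs at most $Cs\varepsilon\,\mathbb I\{g_*(x)<A\varepsilon\}$, whose integral is $\lesssim s\varepsilon^{1+\alpha}$.

The integrated cost of (b) is at most $4vs\,\mu(g_*\le4v)\lesssim s\Delta^{1+\alpha}(v/\Delta)^{1+\alpha}$. It is also $\lesssim s\Delta^{1+\alpha}(v/\Delta)^{1+1/(1+\lambda)}$. This second bound follows from the first if $v>c_0\Delta$, and from Lemma B.3(i) otherwise. By Lemma A.2, the smaller of the two is $\lesssim s\Pi_n$. All these bounds hold for every sample.

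*Other labels, on $G_x$.* Put $y_j=g_j/\varepsilon$ and ignore labels with $y_j=0$. There are three groups.

1. *Head labels.* There are at most $s$, and they have $y_j\ge A$. An error requires either a wrong vote, or $\eta_j(x)>1/2$ and $T_j<0$. Lemma B.1(i) handles the vote. For the screen, if $g_j\ge2v+4\varepsilon$, then (6) gives $\eta_{ij}-p_i\ge g_j/2$, and Lemma B.1(ii) applies. Otherwise Lemma B.3(ii) applies, with $v>g_j/4$. In all cases, an error and $G_x$ occur together with probability $\lesssim e^{-c\zeta y_j}$.

2. *Labels of $\mathcal E$.* These have $y_j\ge A$, so each is wrong with $\mathbf P'$-probability at most $e^{-c\zeta y_j}$ by Lemma B.1(i). By (4), $|\mathcal E|\lesssim s\Delta/\varepsilon\lesssim sy_j$ for every such $j$.

3. *Remaining tail labels.* There are at most $m$. By Lemma B.2(ii), each is wrong with $\mathbf P'$-probability at most $\mathfrak se^{-c\zeta(1+y_j)}$.

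Bound the expected cost of each group by its size times its largest term. The total is at most
$$Cs\varepsilon\sup_{y\ge g_*(x)/\varepsilon}(y+y^2)e^{-c\zeta(1+y)}\lesssim s\varepsilon\,e^{-c\zeta}\,e^{-cg_*(x)/(2\varepsilon)}.$$
For any constant $c'>0$, Assumption 3.2 gives
$$\int e^{-c'g_*/\varepsilon}\,d\mu=\int_0^\infty c'e^{-c'y}\,\mu(g_*\le\varepsilon y)\,dy\lesssim\varepsilon^\alpha.$$
So these labels have expected integrated cost $\lesssim s\varepsilon^{1+\alpha}e^{-c\zeta}$.

*All labels, off $G_x$.* By Lemma B.2(i), the $\mathbf P'$-expected cost at $x$ is at most $s+|\mathcal E|+m\mathfrak s\lesssim s/\varepsilon$. By Lemma A.4, this contributes $\lesssim s\varepsilon^{1+\alpha}e^{-c\zeta}$ in expectation.

Combining the three parts with (3) and (4) gives $\mathrm{Reg}(\hat\phi)\le C\mathfrak s\Psi+Z$, where $Z\ge0$ and $\mathbf EZ\le C\mathfrak s\Psi e^{-c\zeta}$. Taking expectations proves the first claim, and Markov's inequality proves the second. ∎

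## C Proof of Theorem 4.6

We use two countable families of spaces.

- The *star* $\mathcal S_N$ has $N$ leaves, a hub and a neutral point. The hub is at distance $1$ from all other points. The neutral point is at distance $3/2$ from each leaf. Distinct leaves are at distance $2$.
- The set $\mathcal L_N\subset\mathbb R$, for $N\ge0$, is the union of the *ramp* $[0,1]$ and the *cells* $\{-10i\}\cup[-10i+2,-10i+3]$, $i\in[N]$.

Let $\mathcal X_0$ be the disjoint union of all these spaces, with a base point chosen in each. For $x,y$ in different components with base points $o,o'$, set $\rho(x,y)=\rho(x,o)+1+\rho(o',y)$.

A distribution on one component extends to $\mathcal X_0$ by setting $\eta=\eta(o)$ elsewhere. The extension preserves all three assumptions. Indeed, for $x$ inside and $y$ outside the component, the balls $B_{\rho(x,y)}(x)$ and $B_{\rho(x,y)}(y)$ have at least the masses of $B_{\rho(x,o)}(x)$ and $B_{\rho(x,o)}(o)$, respectively. It therefore suffices to work on one component at a time. In all constructions, labels are independent given $X$.

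**Lemma C.1.** *Every learner has worst-case expected regret $\gtrsim\mathfrak sn^{-\theta}$.*

*Proof.* For $u\in(0,1/4]$, let $p=u^{1/\lambda}/4$ and $N=\lfloor u^{\alpha-1/\lambda}\rfloor\ge1$, so that $u^\alpha/8\le Np\le u^\alpha/4$. On $\mathcal S_N$, give mass $p$ to each leaf, $Np$ to the hub, and the rest to the neutral point. For $j\le s$, let $\eta_j$ equal $1/2$ at the neutral point and take arbitrary values in $\{1/2\pm u\}$ elsewhere. Let $\eta_j=0$ for $j>s$. Sparsity is clear. Smoothness holds because $C_\lambda p^\lambda\ge2u$, and the margin condition holds because $2Np\le u^\alpha$.

Take $u=n^{-\lambda/(2\lambda+1)}/4$ and independent uniform signs. Flipping one sign at one leaf changes the law of the sample by a divergence of at most $16npu^2\le1/16$. By Pinsker's inequality, that sign is mispredicted with probability at least $3/8$. The average regret is at least $\frac34\mathfrak s\,Npu\gtrsim\mathfrak su^{1+\alpha}$. ∎

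The next lemma hides, among $m$ labels, a Hölder profile with a flattened top.

**Lemma C.2.** *Let $t<1/2$ and $0<u\le\min\{\gamma,1/4\}$. In this lemma, put $a=1/2+u$, $\Delta=\gamma+u$ and $h=(\Delta/C_\lambda)^{1/\lambda}$. Suppose that*
$$nJ_t(a)+48\tau\Delta\big(nhu+\sqrt{nh}\big)+\log4\le L.\tag{11}$$
*Then every learner has worst-case expected regret $\gtrsim\mathfrak s\Delta^{1+\alpha}(u/\Delta)^{1+\omega}$.*

*Proof.* **Construction.** Let $q=h(2u/\Delta)^\omega\le h$ and $N=\lfloor\Delta^\alpha/(4h)\rfloor$. Since $h\le\Delta^\alpha/8$, we have $\Delta^\alpha/8\le Nh\le\Delta^\alpha/4$.

In each cell of $\mathcal L_N$, put an atom of mass $q$ at the isolated point. Spread mass $2h-q$ uniformly on the interval, parametrized linearly from left to right by $z\in[q,2h]$. Spread the remaining mass uniformly on the ramp, parametrized in the same way by $z\in[0,1-2Nh]$.

Form $s$ disjoint groups of $M=\lfloor m/s\rfloor$ labels. In each cell, *plant* one label from each group, uniformly and independently. A planted label has probability $a$ at the atom and $\max\{t,a-C_\lambda z^\lambda\}$ on the interval. All other labels have probability $t$ in the cell. On the ramp, every label has probability $(\min\{t,a-C_\lambda z^\lambda\})_+$. Sparsity holds by construction.

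**Smoothness.** There are four cases.

- Within one interval, the ball has mass at least $|z-z'|$, and $|z^\lambda-z'^\lambda|\le|z-z'|^\lambda$.
- From an atom to the point $z$ of its cell, the ball has mass $z$, and $\eta$ changes by at most $C_\lambda z^\lambda$.
- From an interval to its atom, or from one cell to another, the ball has mass at least $h$, and $\eta$ changes by at most $\Delta=C_\lambda h^\lambda$.
- Between a cell and the ramp point $z$, in either direction, the ball has mass at least $\max\{h,z\}$, and $\eta$ changes by at most $\max\{\Delta,C_\lambda z^\lambda\}$.

**Margin.** Since $\lambda\omega\le1$, we have $C_\lambda q^\lambda\ge2u$. Hence $g_*\ge u$ everywhere.

Let $u\le r<\gamma$. The set $\{g_*\le r\}$ contains only atoms and cell points with $C_\lambda z^\lambda\le\min\{2r,\Delta\}$. Because $\alpha\le\omega\le1/\lambda$, its mass is at most $Nh(2r/\Delta)^\alpha\le(2r)^\alpha$.

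Let $\gamma\le r<1/2$. The cells have total mass at most $\Delta^\alpha/2\le(2r)^\alpha/2$, and the ramp contributes at most $(2r/C_\lambda)^{1/\lambda}\le(2r)^\alpha/8$. So Assumption 3.2 holds.

**Testing.** Fix a cell and a group, and condition on all other planted labels. Let $P_j$ be the law of the sample when $j$ is planted there, and $P_0$ its law when no label of the group is planted there.

Under $P_j$, the variable $\Lambda_j=\log(dP_j/dP_0)$ is a sum of $n$ i.i.d. terms. Each term has absolute value at most $w(a)\le24\tau\Delta$, and vanishes unless $X^i$ lies in a set of mass $h$. The standard deviation of $\Lambda_j$ is thus at most $24\tau\Delta\sqrt{nh}$.

Flattening raises the profile by at most $C_\lambda q^\lambda$ on mass $q$. Since $(1+\lambda)\omega\ge1$, we have $C_\lambda q^{1+\lambda}\le2hu$. The mean of $\Lambda_j$ is therefore at most
$$nJ_t(a)+n\,w(a)\,C_\lambda q^{1+\lambda}\le nJ_t(a)+48\tau\Delta\,nhu.$$
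By (11) and Chebyshev's inequality, $P_j(\Lambda_j>\log(m/4s))\le1/4$.

Let $F_j$ be the event that the learner's prediction at the atom, restricted to the group, is exactly $\{j\}$. These events are disjoint, so
$$\frac1M\sum_jP_j(F_j)\le\frac14+\frac m{4sM}\sum_jP_0(F_j)\le\frac34.$$
When $j$ is planted and $F_j$ fails, some label of the group with margin at least $u$ is wrong at the atom. Summing over cells and groups, the average regret is at least $\mathfrak s\,Nqu/2\gtrsim\mathfrak s\,u\Delta^\alpha(u/\Delta)^\omega$. ∎

*Proof of Theorem 4.6.* Put $V=nv^{2+1/\lambda}$. By Lemma A.2, $\Pi_n\lesssim v^{1+\alpha}=(V/n)^\theta$. If $V$ is below any fixed constant, Lemma C.1 proves the theorem. We may thus assume that $V$ exceeds a large constant, chosen last. In view of Lemma C.1, it remains to prove the bound $c\,\mathfrak s\Pi_n$. Recall that $L\ge nJ_t(1/2+v)\gtrsim V$. Let $c_1\le1$ be a small constant.

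*Case $\gamma<c_1v$.* Apply Lemma C.2 with $u=c_1v$ and with $t$ lowered to $1/2-c_1v\ge3/8$. Lowering $t$ only shrinks the class. By Lemma A.1, the left side of (11) is at most $C(y+\sqrt y+1)$, where $y=c_1^{2+1/\lambda}V$ and $C$ does not depend on $c_1$. So (11) holds if $c_1$ is small and $V$ is large. The resulting bound is $\gtrsim\mathfrak sv^{1+\alpha}\gtrsim\mathfrak s\Pi_n$.

*Case $\gamma\ge c_1v$.* Keep $t$, and take $u=c_2v$ with $c_2\le\min\{c_1,1/2\}$. Let $\Delta_0=\gamma+v$ and $W=n\tau v\Delta_0^{1+1/\lambda}$. By Lemma A.1,
$$nJ_t(1/2+u)\le nJ_t(1/2+v/2)\le L-cW.$$
The other terms on the left of (11) sum to at most $CW(c_2+V^{-1/2}+V^{-1})$, with $c,C$ independent of $c_2$. So (11) holds if $c_2$ is small and $V$ is large. Since $u\asymp v$ and $\gamma+u\asymp\Delta_0$, Lemmas C.2 and A.2 give the bound $c\,\mathfrak s\Pi_n$. ∎

## D Proof of Theorem 4.7

Let $z_0=(t/2C_\lambda)^{1/\lambda}$ and $k_0=\min\{nz_0/4,\,L/\log(2/t)\}$. We show that a small $k$ admits too many tail labels, and that a large $k$ is biased.

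*Case $k\le k_0$.* Take $\mu$ uniform on $\mathcal L_0=[0,1]$, and $\eta_j(z)=(t-C_\lambda z^\lambda)_+$ for all $j$. Sparsity and smoothness are clear, and $\mu(g_*\le r)\le(r/C_\lambda)^{1/\lambda}\le(2r)^\alpha$ for $r<1/2$.

By the Chernoff bound, with probability at least $1-e^{-1/4}$ there are at least $k$ sample points in $[0,z_0/2]$. On this event, the $k$ nearest neighbors of any $x\in[z_0/4,z_0/2]$ lie in $[0,z_0]$, where $\eta_j\ge t/2$. Each label is then wrongly predicted at $x$ with probability at least $(t/2)^k\ge\mathfrak s$, and $g_j(x)\ge t/8$. By (3), the expected regret is at least $c_t\mathfrak s$.

*Case $k>k_0$.* Use the star of Lemma C.1 with $u=(k/n)^\lambda/4$, so that $p\le k/(16n)$. For $j\le s$, let $\eta_j=1/2-u$ at the leaves and $\eta_j=1/2+u$ at the hub.

Fix a leaf. By Markov's inequality, it holds at most $k/2$ sample points with probability at least $7/8$. By symmetry, the hub holds at least as many points as all leaves together with probability at least $1/2$. When both events occur, the $k$ nearest neighbors of the leaf include at least as many hub points as leaf points. The number of votes for a label $j\le s$ then stochastically dominates a variable symmetric about $k/2$, so the label is wrongly predicted with conditional probability at least $1/2$. The expected regret is therefore at least
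$$\tfrac38\,\mathfrak s\,Npu\gtrsim\mathfrak s\,(k/n)^{\lambda(1+\alpha)}\ge c_t\,\mathfrak s\min\{1,L/n\}^{\lambda(1+\alpha)}.\qquad∎$$
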